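# Analysis of Evolution Strategies with Repair by Projection Applied to Convex Lipschitz Problems: The Critical Condition Number $\sqrt2$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Isotropic evolution strategies (ESs) that project infeasible offspring are analyzed for a convex Lipschitz objective on an arbitrary closed convex set in $\mathbb R^N$. Let $\kappa$ be the Lipschitz constant divided by the rate of linear growth away from the minimizer, and let $\eta=1-w_\lambda/w_1$ be the selection pressure of the recombination weights. For $\eta\kappa^2<2$, the progress rate is bounded below by a law of the same form as on the sphere model, whatever the shape of the feasible set. With a path length control tuned to a bound on $\kappa$, the ES then converges linearly at rate $\Omega(1/N)$.

For the $(\mu/\mu_I,\lambda)$-ES the condition reads $\kappa<\sqrt2$, and this constant is sharp over all population sizes. For every $\kappa>\sqrt2$, fixed $\mu$ and large $\lambda$, there is a problem on a circular cone whose non-optimal apex traps the ES for $e^{\Omega(N)}$ generations, provided that the mutation strength starts large and decreases slowly. The order $\kappa^{-2}$ of the admissible pressure is sharp for the one-generation law. Finally, a linear objective on a narrow cone traps the self-adaptive ES for $e^{\Omega(\sqrt N)}$ generations if its initial mutation strength is large.

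## I. Introduction

Repair by projection is a common way of applying an evolution strategy to a constrained problem. It needs no penalty parameter, and the objective is evaluated at feasible points only. A theory of this method should say which problems it solves, how fast it solves them, and how the strategy parameters have to be set.

Most of what is known concerns particular constraints. Arnold studied projection onto a half-space [1] and resampling on a circular cone [2]. Spettel and Beyer treated projection onto that cone for the $(\mu/\mu_I,\lambda)$-ES with self-adaptation [3] and with cumulative step-size adaptation [4]. Using mean value approximations, they found in [3] that the ES approaches the apex at the rate of the sphere model. In their steady state almost all offspring are repaired, while the centroid stays inside the cone.

Among the rigorous results, resampling at one linear constraint has been analyzed with Markov chains [5]. Linear convergence with an augmented Lagrangian has been derived under a stability assumption [6]. For ESs that are safeguarded by a sufficient decrease test, stationarity results without a rate are available, also with projection [7]. For recombinative ESs without constraints, linear behavior is known on smooth scaling-invariant functions [8], and local linear convergence is known at nondegenerate minima [9]. Methods designed specifically for comparison oracles are a separate subject (see, e.g., [10]), and no improvement of their query bounds is claimed here.

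This paper asks how far the sphere-like behavior found in [3] extends when the cone is replaced by an arbitrary closed convex set and the objective by a convex Lipschitz function. The answer involves the condition number $\kappa$ of the problem and the selection pressure $\eta$ of the strategy.

1. If $\eta\kappa^2<2$, a sphere-type progress law holds at every feasible non-optimal point and for every mutation strength (Theorem 1). A path length control that uses a bound on $\kappa$ then gives linear convergence (Theorem 2). With suitable weights, this covers every linear program with a unique solution.
2. For the $(\mu/\mu_I,\lambda)$-ES, the resulting bound $\sqrt2$ cannot be raised uniformly in $\lambda$. Beyond it, for large $\lambda$ and $N$, the steady state of [3] becomes a trap for mutation strengths that start large and decrease slowly (Theorem 3).
3. With linear ranking, the progress law can fail once $\eta\kappa^2$ exceeds an absolute constant (Proposition 1).
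4. The self-adaptive algorithm of [3], started with a large mutation strength, is trapped on a narrow cone when its linear objective is tilted (Theorem 4).

Sections II and III define the problem and the algorithm. Section IV-A introduces the tools. Section IV-B treats a single generation and Section IV-C whole runs. Section V discusses the results and their limits. The longer derivations are given in the appendices.

## II. Optimization Problem

Let $K\subseteq\mathbb R^N$ be closed and convex, and let $f$ be convex and $L$-Lipschitz on $K$. The problem is to minimize $f$ over $K$. Except in Theorem 4, a minimizer $\hat x$ is assumed to exist. In the proofs, $f$ is extended to $\mathbb R^N$ by $x\mapsto\inf_{y\in K}\{f(y)+L\|x-y\|\}$, which is again convex and $L$-Lipschitz.

The *condition number* is the smallest $\kappa\in[1,\infty]$ such that
$$f(x)-f(\hat x)\ge \frac L\kappa\,\|x-\hat x\|\qquad\text{for all }x\in K. \tag{1}$$
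Such quantities are standard for subgradient methods [11]. By Hoffman's bound [12], $\kappa$ is finite for every linear program with a unique solution.

The cone of [3] is
$$K_\xi=\{x:\ x_1\ge\sqrt\xi\,r\},\qquad r=\Big(\sum_{j\ge2}x_j^2\Big)^{1/2}. \tag{2}$$
With the objective $f(x)=x_1$ used there, $\kappa=\sqrt{1+1/\xi}$.

## III. Algorithm

Let $\Pi$ be the Euclidean projection onto $K$. The weights satisfy $w_1\ge\dots\ge w_\lambda\ge0$, $\sum_kw_k=1$ and $w_1>w_\lambda$. The index $k;\lambda$ denotes the $k$-th best offspring.

**Algorithm 1.** Choose $x^{(0)}\in K$ and $\sigma^{(0)}>0$. For $g=0,1,\dots$:

1. Draw independent $z_1,\dots,z_\lambda\sim\mathcal N(0,I)$.
2. Set $y_l=\Pi(x^{(g)}+\sigma^{(g)}z_l)$.
3. Sort the $y_l$ by increasing $f$, breaking ties by independent labels uniform on $[0,1]$.
4. Set $x^{(g+1)}=\sum_kw_ky_{k;\lambda}$.
5. Choose $\sigma^{(g+1)}$ from the history of the run.

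The *selection pressure* is $\eta=1-w_\lambda/w_1\in(0,1]$. The $(\mu/\mu_I,\lambda)$-ES has $w_1=\dots=w_\mu=1/\mu$ with $\mu<\lambda$, so $\eta=1$. Any value of $\eta$ can be obtained by linear ranking [13],
$$w_k=\frac1\lambda\Big(1+\beta\,\frac{\lambda+1-2k}{\lambda-1}\Big),\qquad \beta=\frac{\eta}{2-\eta}. \tag{3}$$

One choice for Step 5 is a windowed version of the *path length control* of [14], with parameters $\gamma\in(0,1]$, $G\in\mathbb N$ and $a\in(1,2]$. The mutation strength is held fixed for $G$ generations. It is then multiplied by $a$ if the net displacement of the centroid over this window is at least $\gamma G\sigma/4$. Otherwise it is divided by $a$.

## IV. Theoretical Analysis

### A. The Drift Approach

Let $R$ and $R'$ be the distances of the centroid from $\hat x$ before and after one generation. As in [15], put $\varphi^*=N\,\mathrm E[R-R']/R$ and $\sigma^*=N\sigma/R$. On the sphere model, the $(1,\lambda)$-ES has $\varphi^*\to c_{1,\lambda}\sigma^*-\sigma^{*2}/2$ as $N\to\infty$. An inequality of this form is sought for finite $N$.

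Fix the state $(x,\sigma)$. Let $z\sim\mathcal N(0,I)$ be one mutation, $U$ its label, and $q=f(\Pi(x+\sigma z))$ its fitness. Define
$$F(v)=\Pr[q<v]+U\Pr[q=v],\qquad \omega(p)=\lambda\sum_{k=1}^\lambda w_k\binom{\lambda-1}{k-1}p^{k-1}(1-p)^{\lambda-k}.$$
The function $F$ is nondecreasing, and $F(q)$ is uniform on $[0,1]$. The function $\omega$ decreases from $\lambda w_1$ to $\lambda w_\lambda$ and has integral $1$.

Given $(z,U)$, each other offspring precedes this one independently with probability $F(q)$. With $W=\omega(F(q))$, exchangeability therefore gives
$$\mathrm E\sum_kw_k\,h(z_{k;\lambda})=\mathrm E[W h(z)] \tag{4}$$
for every integrable $h$. The bounds below use the constants
$$\chi_w=\frac1{36}\int_0^1\min(p,1-p)^3\,|\omega'(p)|\,dp,\qquad N_w=N+64\sqrt{\lambda w_1N}.$$
One has $0<\chi_w\le1$, because $\int_0^1p|\omega'|\,dp\le1$. For linear ranking, $\omega(p)=1+\beta(1-2p)$ and $\chi_w=\beta/576$.

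Let $t=|\langle z,u\rangle|$ for a unit vector $u$. Since $\mathrm EW=1$ and $\mathrm EW^2\le\lambda w_1$, the Cauchy–Schwarz inequality yields
$$\mathrm E\big[W(\|z\|^2+36t\|z\|)\big]\le N+\sqrt{\lambda w_1}\big(\sqrt{2N}+36\sqrt{N+2}\big)\le N_w. \tag{5}$$

The negative results use a standard drift estimate (cf. [16]).

**Lemma 1.** *Let $\Xi^{(0)},\Xi^{(1)},\dots$ be adapted. Suppose that the conditional law of each term, given the past, belongs to a fixed finite set of laws with negative mean and finite exponential moments. There is $\vartheta>0$, depending only on this set, such that the probability that some block of consecutive terms among the first $n$ has sum at least $h>0$ is at most $ne^{-\vartheta h}$.*

*Proof.* For small $\vartheta$, each of the laws satisfies $\mathrm Ee^{\vartheta\Xi}\le1$. Apply the maximal inequality for nonnegative supermartingales from each of the $n$ starting points. ∎

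### B. The Microscopic Aspects

Throughout this subsection $R>0$ and
$$f(x)-f(\hat x)\ge sLR \tag{6}$$
for some $s\in(0,1]$. By (1), $s=1/\kappa$ is admissible when $\kappa<\infty$. In Lemmas 2 and 3 and in the proof of Theorem 1, lengths and fitness are rescaled so that $\sigma=L=1$.

#### 1) Mirrored Offspring

Let $u=(\hat x-x)/R$ and $t=|\langle z,u\rangle|$. Let $\zeta$ be the component of $z$ orthogonal to $u$, and set
$$y_\pm=\Pi(x+\zeta\pm tu),\qquad q_\pm=f(y_\pm),\qquad W_\pm=\omega(F(q_\pm)).$$
Given $(\zeta,t)$, the offspring is the front point $y_+$ or the rear point $y_-$ with equal probability. Unlike in mirrored sampling [17], the pairs appear only in the analysis.

Fix $\delta\in(0,s)$. A pair is called *regular* if $q_+\le q_--2\delta t$. Projection can make a pair irregular and can even reverse its order. The next lemma shows that it can do so only by pushing the rear point towards $\hat x$.

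**Lemma 2.** *Let $\mathcal E=\|z\|^2+36t\|z\|$. Every pair satisfies $\|y_\pm-\hat x\|^2\le R^2\mp2Rt+\mathcal E$. Every irregular pair with $t>0$ also satisfies*
$$\|y_--\hat x\|^2\le R^2+2Rt\big(1-2(s-\delta)^2\big)+\mathcal E.$$

*Proof.* Since $\Pi$ is nonexpansive,
$$\|y_\pm-x\|\le\|z\|,\qquad \|y_\pm-\hat x\|^2\le R^2\mp2Rt+\|z\|^2. \tag{7}$$
This proves the first claim.

Put $\ell=2t$, $\Delta=y_+-y_-$ and $e=\ell u-\Delta$. The projection is firmly nonexpansive, that is, $\|\Delta\|^2\le\ell\langle\Delta,u\rangle$. Expanding $\|e\|^2$ therefore gives
$$\langle\Delta,u\rangle\le\ell\,(1-\|e\|^2/\ell^2). \tag{8}$$

Next,
$$f(y_-+\ell u)-f(y_-)\le\ell\,(-s+4\|z\|/R). \tag{9}$$
Indeed, if $\ell\le R$, convexity bounds the left side by $(\ell/R)[f(y_-+Ru)-f(y_-)]$. By (6) and (7), the bracket is at most $-sR+2\|z\|$. If $\ell>R$, the right side of (9) is at least $\ell$, and the Lipschitz property suffices.

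As $y_+=y_-+\ell u-e$, it follows that $q_+-q_-\le\ell(-s+4\|z\|/R)+\|e\|$. For an irregular pair this forces $\|e\|/\ell>s-\delta-4\|z\|/R$, and hence
$$\|e\|^2/\ell^2\ge(s-\delta)^2-8\|z\|/R.$$
With (7) and (8),
$$\begin{aligned}\|y_--\hat x\|^2-\|y_+-\hat x\|^2&=2R\langle\Delta,u\rangle+\langle\Delta,\,2x-y_+-y_-\rangle\\&\le4Rt\big(1-(s-\delta)^2\big)+36t\|z\|.\end{aligned}$$
Adding the bound (7) for $y_+$ completes the proof. ∎

#### 2) The Gain from Selection

Put $\underline q=\min(q_+,q_-)$ and $\bar q=\max(q_+,q_-,\underline q+2\delta t)$. For a regular pair these are $q_+$ and $q_-$. The following lemma converts their fitness gap into a weight gap, even if the fitness distribution has atoms. It is proved in Appendix A.

**Lemma 3.** $\ \mathrm E\big[t\,\big(\omega(F(\underline q))-\omega(F(\bar q))\big)\big]\ge4\delta\chi_w$.

#### 3) Derivation of the Progress Rate

**Theorem 1.** *Let $K$ be closed and convex, and let $f$ be convex and $L$-Lipschitz. Suppose that $x\in K$ satisfies (6) with $\eta<2s^2$. Put*
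$$\gamma(s)=\chi_w\,\frac{\big(s-\sqrt{\eta/2}\big)^2}{s}.$$
*Then, for every $N$ and every $\sigma>0$,*
$$\mathrm E[R'^2]\le R^2-2\gamma(s)\,\sigma R+N_w\sigma^2, \tag{10}$$
*and consequently*
$$\varphi^*\ge\gamma(s)\,\sigma^*-\frac{N_w}{N}\,\frac{\sigma^{*2}}2. \tag{11}$$

*Proof.* Let $s_0=\sqrt{\eta/2}$, $\delta=(s-s_0)/2$ and $m=(s-s_0)/s\in(0,1)$. Then
$$2(s-\delta)^2=2(s_0+\delta)^2\ge\eta\,(1+2\delta/s_0)\ge(1+m)\eta.$$

By convexity of the squared norm and (4), $\mathrm E[R'^2]\le\mathrm E[W\|\Pi(x+z)-\hat x\|^2]$. Averaging over the two members of a pair and using Lemma 2 and (5) gives
$$\mathrm E[R'^2]\le R^2+N_w-R\,\mathrm E[t\,\Gamma]. \tag{12}$$
Here $\Gamma=W_+-W_-$ for regular pairs and $\Gamma=W_+-W_-+2(s-\delta)^2W_-$ for irregular ones.

In both cases
$$\Gamma\ge m\,\big(\omega(F(\underline q))-\omega(F(\bar q))\big). \tag{13}$$
For a regular pair, the bracket is nonnegative and equals $\Gamma$. For an irregular pair, note that $(1-\eta)W_-\le(1-\eta)\lambda w_1=\lambda w_\lambda$. Hence $\eta W_-\ge W_--\lambda w_\lambda$, and
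$$\Gamma\ge(W_+-\lambda w_\lambda)+m(W_--\lambda w_\lambda)\ge m\big(\max(W_+,W_-)-\lambda w_\lambda\big).$$
This implies (13), because $\omega(F(\underline q))=\max(W_+,W_-)$ and $\omega\ge\lambda w_\lambda$.

Lemma 3 now gives $\mathrm E[t\Gamma]\ge4m\delta\chi_w=2\gamma(s)$, so (12) becomes (10). Finally, (11) follows from $R'-R\le(R'^2-R^2)/(2R)$. ∎

The bound does not involve the curvature, the thickness or the number of faces of $K$. For the $(\mu/\mu_I,\lambda)$-ES it applies to all problems with $\kappa<\sqrt2$, which includes the problem of [3] for every $\xi>1$.

#### 4) The Admissible Selection Pressure

For large $\kappa$, Theorem 1 requires $\eta=O(\kappa^{-2})$. Appendix B shows that this order is necessary for a law of the form (11).

**Proposition 1.** *There is an absolute constant $C_0$ with the following property. For every $\kappa\ge5$ there is a dimension $N$ in which there are polyhedrally constrained problems of condition number at most $\kappa$, and states with arbitrarily small $\sigma^*$, such that linear ranking with any $\lambda\ge2$ and any $\eta\ge C_0/\kappa^2$ has $\varphi^*\le-\eta\sigma^*/8$.*

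### C. The Evolution Dynamics

#### 1) Convergence to the Minimizer

**Theorem 2.** *Suppose that (1) holds and $\eta\kappa^2<2$. Run Algorithm 1 with path length control, where $\gamma=\gamma(1/\kappa)$, $a\in(1,2]$ and $G\ge14000\,N_w/(\gamma^2\ln a)$. For every $x^{(0)}\in K$ and every $\sigma^{(0)}>0$, almost surely*
$$\limsup_{k\to\infty}\frac1{kG}\ln\|x^{(kG)}-\hat x\|\le-\frac{\ln a}{2G}.$$

*Proof.* Consider one window, conditionally on its initial state. Let $R_0,\dots,R_G$ be the distances from $\hat x$, and put
$$\Lambda=\gamma G\sigma,\qquad D_g=\big(R_g-(R_0-\gamma\sigma g)^+\big)^+,\qquad I_g=R_{g+1}-R_g+\gamma\sigma.$$
Then $D_0=0$, $D_g\le R_g$ and $D_{g+1}\le|D_g+I_g|$.

Given the past, (11) gives $\mathrm EI_g\le N_w\sigma^2/(2R_g)$ when $R_g>0$. By (4) and (5), the mean squared step of the centroid is at most $N_w\sigma^2$, so $\mathrm EI_g^2\le4N_w\sigma^2$. Thus $\mathrm ED_{g+1}^2\le D_g^2+5N_w\sigma^2$, also when $R_g=0$. With $Z=D_G/\Lambda$,
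$$R_G\le(R_0-\Lambda)^++\Lambda Z,\qquad \mathrm EZ^2\le\frac{5N_w}{\gamma^2G}\le\frac{\ln a}{2800}. \tag{14}$$

Distance and mutation strength are now combined in one potential, in the manner of [18]. Let $\rho=R_0/\Lambda$ and $\Psi=\ln\Lambda+\psi(\rho)$, where $\psi(\rho)=0$ for $\rho\le1/8$ and $\psi(\rho)=2\ln(8a\rho)$ otherwise. Then $\ln R_0\le\Psi$. Primes refer to the next window.

If $Z\le1/16$, there are three cases.

- For $\rho\ge1/2$, (14) gives $R_0-R_G\ge\Lambda/4$. Hence $\sigma$ is increased, $\rho'\le\rho/a$, and $\psi$ drops by at least $2\ln a$.
- For $1/8<\rho<1/2$, one has $R_G\le\Lambda/16$ and thus $\rho'\le1/8$. Again $\psi$ drops by at least $2\ln a$.
- For $\rho\le1/8$, the displacement is at most $R_0+R_G<\Lambda/4$. Hence $\sigma$ is decreased, and $\rho'\le1/8$.

In each case $\Psi'-\Psi\le-\ln a$.

For arbitrary $Z$ one has $\rho'\le a(\rho+Z)$. This gives $\psi(\rho')-\psi(\rho)\le4\ln a+2\ln(1+8Z)$, and so $\Psi'-\Psi\le5\ln a+16Z$. Altogether,
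$$\Psi'-\Psi\le-\ln a+\mathbf 1\{Z>1/16\}\,(6\ln a+16Z).$$
The last term is at most $1400Z^2$. By (14), the right side has conditional mean at most $-\frac12\ln a$. Its conditional second moment is bounded, since it grows only linearly in $Z$. The strong law for martingale differences completes the proof. ∎

For fixed weights and fixed $\kappa$, the choice $a=2$ with the smallest admissible $G$ gives the rate $\Omega(1/N)$, uniformly over all feasible sets. For any finite $\kappa$, linear ranking with $\eta=\kappa^{-2}$ gives the rate $\Omega(N^{-1}\kappa^{-6})$.

A polynomial bound remains when no growth condition is assumed.

**Corollary 1.** *Let $\hat x$ be any minimizer, $D\ge\|x^{(0)}-\hat x\|$ with $D>0$, and $0<\varepsilon<1$. Use weights with $\eta\le\varepsilon^2/8$ and the constant mutation strength $\sigma=\chi_w\varepsilon D/(4N_w)$. With probability at least $1/2$, the centroid reaches $f(x)-f(\hat x)\le\varepsilon LD$ within $64N_w/(\chi_w\varepsilon)^2$ generations. For linear ranking with $\eta=\varepsilon^2/8$, this number is $O(N/\varepsilon^6)$.*

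*Proof.* Stop when the target is reached or $R>2D$. Before that time, $s=(f(x)-f(\hat x))/(LR)$ exceeds $\varepsilon/2\ge2\sqrt{\eta/2}$. Hence $\gamma(s)R\ge\chi_wsR/4\ge N_w\sigma$, and (10) gives $\mathrm E[R'^2]\le R^2-N_w\sigma^2$.

By optional stopping, the exit $R>2D$ has probability at most $1/4$, and the stopping time has mean at most $D^2/(N_w\sigma^2)$. By Markov's inequality, it exceeds four times this value with probability at most $1/4$. ∎

*Remark.* If the weights are drawn independently in every generation, (4) holds with their means. So do Theorems 1 and 2 and Corollary 1. In particular, one may run an ordinary $(\mu/\mu_I,\lambda)$ generation with probability $p$, and otherwise average all repaired offspring without evaluating them. Then $\eta\le p\lambda/\mu$, and $\chi_w$ is proportional to $p$. For fixed $\mu$ and $\lambda$, the expected number of evaluations in Corollary 1 becomes $O(N/\varepsilon^4)$.

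#### 2) The ES in the Trapped State

For $\kappa>\sqrt2$, let $\theta=\arcsin(1/\kappa)<\pi/4$ and consider
$$f_\theta(x)=r\cos\theta+|x_1-1|\sin\theta\quad\text{on }K_\xi. \tag{15}$$
This function is convex and $1$-Lipschitz. Its minimizer is the interior point $(1,0,\dots,0)$, and its condition number is $\kappa$.

Suppose that the half-angle $\phi$ of the cone exceeds $\theta$. Then $f_\theta$ is strictly increasing in $x_1$ along the boundary. An ES whose offspring are all repaired therefore cannot distinguish (15) from the problem of [3], whose solution is the apex.

**Theorem 3.** *For all weights there is $\kappa_w\in[\sqrt2,\infty)$ such that, for every $\kappa>\kappa_w$, there are $\xi>1$, $c>0$ and $N_0$ with the following property. Let $N\ge N_0$ and $\|x^{(0)}\|\le cN\sigma^{(0)}$. Apply Algorithm 1 to (15) with any rule for $\sigma$ that satisfies*
$$\sum_{j=g}^{g+N-1}\Big(\ln\frac{\sigma^{(j)}}{\sigma^{(j+1)}}\Big)^+\le c\qquad\text{for all }g. \tag{16}$$
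*Then, with probability at least $1-e^{-cN}$,*
$$\|x^{(g)}\|\le N\sigma^{(g)}/c\qquad\text{for all }g\le e^{cN}. \tag{17}$$
*For the $(\mu/\mu_I,\lambda)$-ES with fixed $\mu$, one has $\kappa_w\to\sqrt2$ as $\lambda\to\infty$.*

The proof is given in Appendix C. Informally, mutation in high dimension moves the population away from the axis by an almost deterministic amount. If the component of this shift normal to the boundary is $B\sigma$, its component along the boundary is $B\sigma\tan\phi$. All offspring are repaired when $B$ is somewhat larger than $\sqrt{2\ln\lambda}$. Selection overcomes the shift when $B\tan\phi$ is below the progress coefficient $c_{\mu/\mu,\lambda}\sim\sqrt{2\ln\lambda}$. For large $\lambda$, both conditions can be met whenever $\phi<\pi/4$.

Path length control with $\ln a\le c$ and $G\ge\max(N,16N/(c\gamma))$ satisfies (16). On the event (17), the displacement in a window is at most $3N\sigma/c<\gamma G\sigma/4$. Every window therefore reduces $\sigma$, and
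$$\|x^{(g)}\|\le (N\sigma^{(0)}/c)\,a^{-\lfloor g/G\rfloor}\qquad(g\le e^{cN}).$$

Now fix $\mu$ and $1\le\kappa_-<\sqrt2<\kappa_+$. Take $\lambda$ large, $\gamma=\gamma(1/\kappa_-)$, $a$ close to $1$, and $G$ a large multiple of $N$. By Theorem 2, this $(\mu/\mu_I,\lambda)$-ES converges at rate $\Omega(1/N)$ on every problem with condition number at most $\kappa_-$. By Theorem 3, on a problem with condition number $\kappa_+$ and from a large initial mutation strength, the same ES with high probability approaches a non-optimal point at that rate for exponentially many generations.

#### 3) The Self-Adaptive ES

Self-adaptation does not satisfy (16) and is treated separately. In the algorithm of [3], offspring $l$ is generated with mutation strength $\sigma e^{\tau n_l}$, where the $n_l$ are independent standard normal variables. Both the repaired points and the mutation strengths of the best $\mu$ offspring are averaged. The value used there is $\tau=1/\sqrt{2N}$.

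**Theorem 4.** *For all $1\le\mu<\lambda$ there are $c>0$ and $N_0$ with the following property. Let $N\ge N_0$, $\xi\ge N/c$ and $0\le\tau\le1/\sqrt N$. Apply the self-adaptive ES to $f(x)=x_1+2\sqrt\xi\,x_2$ on $K_\xi$, from a feasible point with $x_1^{(0)}\le c\sqrt N\sigma^{(0)}$. The objective is unbounded below on $K_\xi$. Yet, with probability at least $1-e^{-c\sqrt N}$, no offspring of the first $e^{c\sqrt N}$ generations is better than the apex.*

The proof is given in Appendix D.

## V. Results and Conclusions

Projection has two effects on an ES. It distorts the ranking, and it moves the offspring. Lemma 2 shows that a misleading comparison always comes with a move towards the minimizer. For $\eta\kappa^2<2$ this move outweighs the selection error on every closed convex set. Sphere-like progress is therefore not a special property of the circular cone.

With truncation selection, the guarantee ends exactly at $\kappa=\sqrt2$ when all population sizes are admitted. The failure in Theorem 3 occurs on a convex problem with bounded condition number and an interior minimizer. It does not require a collapse of the mutation strength, since constant $\sigma$ is covered. Weakening the selection restores convergence, and this can be done with generations that cost no evaluations.

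Several questions remain open.

- For fixed $\mu$ and $\lambda$, the range between $\sqrt2$ and $\kappa_w$ is undecided.
- Convergence is proved for a windowed path length control that needs a bound on $\kappa$. It is not proved for self-adaptation or for standard cumulative adaptation.
- Theorem 3 does not cover rules that reduce $\sigma$ quickly.
- Proposition 1 concerns one generation, in a dimension exponential in $\kappa^2$. A larger selection pressure might still permit convergence over whole runs.
- The constants and the powers of $\kappa$ and $\varepsilon$ in the rates have not been optimized.

## Appendix A. Derivation of the Gain from Selection

Let $\Phi$ be the standard normal distribution function, and let $\Pr_0$ be the law $\mathcal N(0,I)$ conditioned on a half-space. This law has a log-concave density relative to $\mathcal N(0,I)$, so it satisfies the Gaussian isoperimetric inequality [19]. For a $1$-Lipschitz function $h$ and $v_1<v_2$, that inequality states
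$$\Phi^{-1}(\Pr\nolimits_0[h<v_2])\ge\Phi^{-1}(\Pr\nolimits_0[h\le v_1])+v_2-v_1.$$
By concavity, $\Phi'(\Phi^{-1}(p))\ge\sqrt{2/\pi}\min(p,1-p)$. Hence
$$\Pr\nolimits_0[v_1<h<v_2]\ge\sqrt{2/\pi}\,(v_2-v_1)\min\big(\Pr\nolimits_0[h\le v_1],\Pr\nolimits_0[h\ge v_2]\big). \tag{18}$$

*Proof of Lemma 3.* Fix $p\in(0,1)$ and put $\alpha=\min(p,1-p)$. The events
$$A=\{F(\bar q)<p\},\qquad B=\{F(\underline q)>p\},\qquad \mathcal G_p=\{F(\underline q)\le p\le F(\bar q)\}$$
form a partition. Since $\underline q\le q\le\bar q$ and $F(q)$ is uniform, both $A^c$ and $B^c$ have probability at least $\alpha$.

Let $t_0=\alpha\sqrt{\pi/8}$, so that $\Pr[t<t_0]\le\alpha/2$. Let $\Pr_0$ denote conditioning on $\langle z,u\rangle\ge t_0$. The three events are invariant under mirroring, so for them this is the same as conditioning on $t\ge t_0$. Hence $\Pr_0[A^c]\ge\alpha/2$ and $\Pr_0[B^c]\ge\alpha/2$.

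It is claimed that $\Pr_0[\mathcal G_p]\ge\delta\alpha^2/4$. This is clear if $\Pr_0[\mathcal G_p]\ge\alpha/4$. Otherwise, both $\Pr_0[A]$ and $\Pr_0[B]$ exceed $\alpha/4$.

In the latter case, choose $v$ with $\Pr[q<v]\le p\le\Pr[q\le v]$. Then $F\le p$ to the left of $v$, and $F\ge p$ to its right. On $B$, therefore, $\underline q\ge v$. On $A$ one has $\bar q\le v$, and thus $\underline q\le v-2\delta t_0$ when $t\ge t_0$. The function $\underline q$ is $1$-Lipschitz in $z$, being the minimum of two such functions. By (18),
$$\Pr\nolimits_0[\mathcal G_p]\ge\Pr\nolimits_0[v-2\delta t_0<\underline q<v]\ge\sqrt{2/\pi}\cdot2\delta t_0\cdot\frac\alpha4=\frac{\delta\alpha^2}4,$$
which proves the claim.

It follows that $\mathrm E[t\,\mathbf 1_{\mathcal G_p}]\ge t_0\cdot\frac34\cdot\delta\alpha^2/4\ge\delta\alpha^3/9$. The lemma is obtained by inserting this bound into
$$\omega(F(\underline q))-\omega(F(\bar q))=\int_0^1\mathbf 1_{\mathcal G_p}\,|\omega'(p)|\,dp$$
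after multiplying by $t$ and taking expectations. ∎

## Appendix B. Derivation of the Negative Progress Rate

*Proof of Proposition 1.* Let $\varepsilon=5/\kappa\le1$, $m=1/\varepsilon$ and $\bar\Phi=1-\Phi$. Take $N-1=\lceil k/\bar\Phi(m)\rceil$, where the absolute constant $k$ is chosen below. Put $\hat x=(R,0,\dots,0)$ and
$$K=\{x:\ x_j\le m+\varepsilon x_1\text{ for all }j\ge2\},$$
$$f(x)=\max\Big\{\max_{j\ge2}x_j+\frac\varepsilon2(R-x_1),\ \frac\varepsilon4\|x-\hat x\|\Big\}.$$
Then $f(\hat x)=0$ and $L\le5/4$, so the condition number is at most $\kappa$. The state is $x=0$, $\sigma=1$. Its normalized mutation strength $N/R$ tends to zero as $R\to\infty$.

Let $y=\Pi(z)$. The optimality conditions of the projection give $y_1=z_1+h$, where
$$0\le h=\varepsilon\sum_{j\ge2}(z_j-m-\varepsilon y_1)^+\le\varepsilon\sum_{j\ge2}(z_j-\varepsilon z_1-m)^+.$$
For $v>0$, the bounds $v\Phi'(v)/(1+v^2)\le\bar\Phi(v)\le\Phi'(v)/v$ imply $\mathrm E(z_1-v)^+\le\Phi'(v)/(1+v^2)$. Apply this with $v^2=m^2/(1+\varepsilon^2)\ge m^2-1$. Each summand on the right then has mean at most $5\bar\Phi(m)/m$. Hence
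$$\mathrm Eh\le5(k+1)\varepsilon^2.$$

Call an offspring *exceptional* if it needs no repair, or if the second term in $f$ attains the maximum at it. The same tail bounds give $\bar\Phi(m+4/m)\ge c_1\bar\Phi(m)$ for all $m\ge1$, with an absolute $c_1>0$. The probability of needing no repair is thus at most $\bar\Phi(4)+e^{-c_1k}$. The probability of the second event tends to zero as $R\to\infty$. For a suitable absolute $k$ and all large $R$, an offspring is therefore exceptional with probability at most $10^{-3}$. All other offspring have $f(y)=\text{const}+\varepsilon y_1/2$.

Let $\tilde y=\Pi(\tilde z)$ be an independent copy of $y$, and let $x'$ be the new centroid. By (4) with $\omega(p)=1+\beta(1-2p)$,
$$\mathrm Ex_1'=\mathrm Eh+\frac\beta2\,\mathrm E\big[(y_1-\tilde y_1)\operatorname{sgn}(f(\tilde y)-f(y))\big].$$
The integrand equals $-|y_1-\tilde y_1|$ unless one of the two offspring is exceptional. Moreover, $\mathrm E|z_1-\tilde z_1|=2/\sqrt\pi$ and $\mathrm E|z_1-\tilde z_1|^2=2$. By the Cauchy–Schwarz inequality,
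$$\mathrm Ex_1'\le2\,\mathrm Eh-\frac\beta2\Big(\frac2{\sqrt\pi}-4\sqrt{10^{-3}}\Big)\le10(k+1)\varepsilon^2-\frac\eta4.$$
For $C_0=2000(k+1)$, the right side is at most $-\eta/8$. The claim follows from $R'\ge R-x_1'$. ∎

## Appendix C. Derivation of the Trapping Time on the Cone

This appendix proves Theorem 3. The reduction to the $(x_1,r)$-plane and the offset of the centroid from the boundary are taken from [3]. Here the fluctuations are controlled as well.

### 1) Choice of the Constants

Let $(\alpha_l,\beta_l)$, $l\le\lambda$, be independent standard normal vectors in the plane, and let $M$ be their largest norm. Put $S=-\sum_kw_k\alpha_{(k)}$, where $\alpha_{(1)}\le\dots\le\alpha_{(\lambda)}$. Then $|S|\le M$. The progress coefficient $c_w=\mathrm ES$ is positive, because the weights are nonincreasing and not all equal.

With $C=2\mathrm EM>1$ and $M_B=M\,\mathbf 1\{M>B-2\}$, define
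$$\tan\phi_w=\min\Big\{1,\ \sup_{B\ge2}\frac{c_w-(2+C)\,\mathrm EM_B}B\Big\},\qquad\kappa_w=\frac1{\sin\phi_w}.$$
Since $\mathrm EM_B\to0$ as $B\to\infty$, one has $\phi_w\in(0,\pi/4]$.

For the $(\mu/\mu_I,\lambda)$-ES with fixed $\mu$, the asymptotics of normal extremes give $c_w\sim\sqrt{2\ln\lambda}$. Take $B=\sqrt{2\ln\lambda}+3$. The bound $\Pr[M>v]\le\lambda e^{-v^2/2}$ gives $\mathrm EM_B\le Be^{-\sqrt{2\ln\lambda}}$ and $C=O(B)$. Hence $\tan\phi_w\to1$ and $\kappa_w\to\sqrt2$.

Now fix the weights and $\kappa>\kappa_w$. Choose $\phi\in(\theta,\phi_w)$ and $\xi=\cot^2\phi$. Choose $B\ge2$ such that the first of the variables
$$\Xi_1=B\tan\phi-S+(2+C)M_B,\qquad \Xi_2=B\tan\phi+M-C+CM_B$$
has negative mean, say $-2\delta_0$. Since $c_w\le\mathrm EM$, also $\mathrm E\Xi_2\le-2\delta_0$. Finally, put
$$\nu=\sum_kw_k^2,\qquad b=\frac B{\nu\cos\phi},\qquad\rho=\frac1{2b\sin\phi},\qquad H_0=(1-\nu)\,b\cos\phi.$$

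### 2) The Potential

Measure lengths in units of the current $\sigma$, and use the coordinates
$$T=x_1\cos\phi+r\sin\phi,\qquad H=x_1\sin\phi-r\cos\phi.$$
A point is feasible exactly when $H\ge0$. For $T>0$, projection replaces $H$ by $H^+$ and preserves both $T$ and the direction of $(x_2,\dots,x_N)$. On the boundary, $f_\theta$ is strictly increasing in $T$. Define
$$J=(H-H_0)^+,\qquad V=T+CJ.$$

Rotate about the axis so that the parent is $(x_1,r,0,\dots,0)$, and write $z_l=(z_{l1},z_{l2},\zeta_l)$. Set $\alpha_l=z_{l1}\cos\phi+z_{l2}\sin\phi$ and $\beta_l=z_{l1}\sin\phi-z_{l2}\cos\phi$. Let $\Xi=\Xi_1$ if $J\le1$, and $\Xi=\Xi_2$ otherwise.

Let $\varepsilon>0$ be small. A generation is called *typical* if
$$M^2\le\varepsilon N,\qquad\big|\|\zeta_l\|^2-N\big|\le\varepsilon N,\qquad|\langle\zeta_k,\zeta_l\rangle|\le\varepsilon N\quad\text{for all }k\ne l.$$
This fails with probability at most $e^{-c_2N}$, where $c_2>0$ depends on $\varepsilon$. Below, $N$ is large in terms of $\varepsilon$, and implied constants depend only on $w$, $\phi$ and $B$.

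### 3) One Generation

It is claimed that in a typical generation with $(1-\varepsilon)\rho N\le V\le\rho N$,
$$V'-V\le\Xi+O(\varepsilon), \tag{19}$$
where primes denote the new centroid before $\sigma$ is updated.

*Case $H\le\varepsilon N$.* Here $r=T\sin\phi-H\cos\phi=(1+O(\varepsilon))N/(2b)$. Before repair, offspring $l$ has distance
$$\tilde r_l=\sqrt{(r+z_{l2})^2+\|\zeta_l\|^2}=r+z_{l2}+b+O(\varepsilon)$$
from the axis. Since $b\cos\phi=H_0+B$, its coordinates satisfy
$$T_l=T+b\sin\phi+\alpha_l+O(\varepsilon),\qquad H_l\le J-B+M+O(\varepsilon). \tag{20}$$

Number the offspring by rank. Let $v_k$ be the transversal part of offspring $k$ before repair, and let $\angle_{kl}$ be the angle between $v_k$ and $v_l$. For $k\ne l$,
$$2\tilde r_k\tilde r_l(1-\cos\angle_{kl})=\|v_k-v_l\|^2-(\tilde r_k-\tilde r_l)^2=2N(1+O(\varepsilon)).$$
Repair preserves these angles. It changes the radii by $O(\sqrt N)$, so the repaired radii are $r_k=(1+O(\varepsilon))\tilde r_k$. With $\bar r=\sum_kw_kr_k$,
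$$\bar r^2-r'^2=\sum_{k\ne l}w_kw_lr_kr_l(1-\cos\angle_{kl})=(1-\nu)N(1+O(\varepsilon)).$$
Hence $r'=\bar r-(1-\nu)b+O(\varepsilon)$. Together with (20), this gives
$$T'=T+B\tan\phi+\sum_kw_k\alpha_k+O(\varepsilon),\qquad H'=H_0+\sum_kw_kH_k^++O(\varepsilon),$$
and therefore
$$J'-J\le\max(-J,\,M-B)+O(\varepsilon).$$

Note that $(M+1-B)^+\le M_B$ and $\sum_kw_k\alpha_k\le M$. If $J>1$, then $J'-J\le-1+M_B+O(\varepsilon)$, and (19) follows.

If $J\le1$, then $J'-J\le M_B+O(\varepsilon)$. When $M\le B-2$, (20) shows that all offspring are repaired. They are then ranked by $T_l$, so $\sum_kw_k\alpha_k=-S+O(\varepsilon)$. When $M>B-2$, one has $\sum_kw_k\alpha_k\le M\le-S+2M_B$. In either event (19) holds.

*Case $H>\varepsilon N$.* As $\|z_l\|\le2\sqrt N$, no offspring is repaired. Moreover, $J>1$ and $J'-J=H'-H$.

Let $\bar\zeta=\sum_kw_k\zeta_{k;\lambda}$, so that $\|\bar\zeta\|^2=\nu N(1+O(\varepsilon))$. Since $r\le T\sin\phi\le N/(2b)$,
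$$d:=\sqrt{r^2+\|\bar\zeta\|^2}-r\ge\nu b-O(\varepsilon).$$
The point $(x_1',r')$ lies within distance $M$ of $(x_1,r+d)$. Using $C>\tan\phi$,
$$V'-V\le d(\sin\phi-C\cos\phi)+(1+C)M\le B\tan\phi+M+C(M-B)+O(\varepsilon).$$
As $M-B\le-1+M_B$, this proves (19).

### 4) Many Generations

Fix $\varepsilon<1/2$ so small that the error term in (19) is at most $\delta_0/2$. For small $c$, the initial condition gives $V^{(0)}\le(1+C)cN\le\rho N/2$.

In any typical generation, the move of the centroid changes $V$ by $O(\sqrt N)$. Increasing $\sigma$ does not increase $V$. Dividing $\sigma$ by $e^h$ increases $V$ by at most $(e^h-1)(V+CH_0)$. By (16), up to the first time that $V>\rho N$, the updates of $\sigma$ therefore contribute at most $2\rho c(N+n)$ over any $n$ consecutive generations. Take $c\le\min(\varepsilon/8,\ \delta_0/(4\rho))$.

Suppose that all generations are typical and that $V$ first exceeds $\rho N$ at time $g_1$. Let $g_0$ be the last earlier time with $V<(1-\varepsilon)\rho N$. Summing (19) gives
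$$\sum_{g_0<g<g_1}\big(\Xi^{(g)}+\delta_0\big)\ge\varepsilon\rho N/2.$$
By Lemma 1, the probability that $V$ exceeds $\rho N$ within $e^{cN}$ generations is thus at most
$$e^{cN}\big(e^{-c_2N}+e^{-\vartheta\varepsilon\rho N/2}\big).$$
This is at most $e^{-cN}$ for small $c$.

Outside this event, $\|x\|/\sigma\le T+H\le V+H_0\le2\rho N$. Requiring also $c\le1/(2\rho)$ gives (17). ∎

## Appendix D. Derivation of the Trapping Time under Self-Adaptation

*Proof of Theorem 4.* On the feasible ray $x_2=-x_1/\sqrt\xi$, $x_3=\dots=x_N=0$, one has $f=-x_1$. The objective is therefore unbounded below.

Let $\delta\in(0,1)$ be small and $\xi\ge N/\delta^2$. Implied constants are absolute, and $N$ is large in terms of $\delta$ and $\lambda$. Use units with $\sigma=1$, write $X=x_1$, and assume $X\le\delta\sqrt N$. Feasibility then gives $r\le1$.

Let $M$ be the largest of the numbers $|n_l|$, $|z_{l1}|$ and $|z_{l2}|$. Let $-S$ be the mean of the $\mu$ smallest $z_{l1}$, so that $\mathrm ES=c_{\mu/\mu,\lambda}>0$. A generation is now called typical if $M^2\le\delta\sqrt N$ and every vector $(z_{l2},\dots,z_{lN})$ has norm in $[\frac34\sqrt N,\frac54\sqrt N]$. This fails with probability at most $e^{-c_3\sqrt N}$, where $c_3>0$ depends on $\delta$.

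In a typical generation, $e^{\tau n_l}=1+O(M/\sqrt N)$. Before repair, offspring $l$ therefore satisfies
$$\tilde x_{l1}=X+z_{l1}+O(\delta),\qquad|\tilde x_{l2}|\le1+2M,\qquad\tfrac12\sqrt N\le\tilde r_l\le2\sqrt N.$$
In particular, it is infeasible. Its projection has first coordinate
$$y_{l1}=\frac\xi{1+\xi}\Big(\tilde x_{l1}+\frac{\tilde r_l}{\sqrt\xi}\Big)^+=(X+z_{l1})^++O(\delta)$$
and fitness
$$f(y_l)=y_{l1}\Big(1+\frac{2\tilde x_{l2}}{\tilde r_l}\Big)=y_{l1}+O(\delta(1+M)).$$
The factor in parentheses is positive, so $f(y_l)\ge0=f(0)$. It remains to show that the assumption $X\le\delta\sqrt N$ persists.

Let $X\ge\delta\sqrt N/2$. Then $f(y_l)$ and $y_{l1}$ both equal $X+z_{l1}$ up to $O(\delta(1+M))$. The selected first coordinates thus have mean at most $X-S+O(\delta(1+M))$. The new mutation strength is $1+O(M/\sqrt N)$, and dividing by it adds $O(\delta M)$. Hence
$$X'-X\le-S+C_1\delta(1+M)$$
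with an absolute constant $C_1$. Fix $\delta$ so that the right side has negative mean. Its law does not depend on $N$ and has finite exponential moments.

If $X<\delta\sqrt N/2$, the same formulas give $X'\le X+O(N^{1/4})$.

A passage from below $\delta\sqrt N/2$ to above $\delta\sqrt N$ through typical generations therefore requires a block of the variables $-S+C_1\delta(1+M)$ with sum at least $\delta\sqrt N/4$. By Lemma 1, the probability of such a passage or of an atypical generation within $e^{c\sqrt N}$ generations is at most
$$e^{c\sqrt N}\big(e^{-c_3\sqrt N}+e^{-\vartheta\delta\sqrt N/4}\big).$$
A sufficiently small $c\le\min(\delta^2,\delta/4)$ proves the theorem. ∎
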